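\documentclass[aps]{revtex4-2}

\usepackage{hyperref}
\usepackage{amssymb,amsmath,mathtools,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\bra}[1]{\left\langle#1\right|}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\sh}{{\rm sh}}
\newcommand{\cost}{{\rm cost}}
\newcommand{\up}{{\rm up}}
\newcommand{\down}{{\rm down}}

\begin{document}

\title{Optimal Quantum Algorithm for Oracle Identification under Every Hereditary Promise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oracle identification asks for a hidden member of a known set $C\subseteq\{0,1\}^n$, given queries to its bits. Kothari found the quantum query complexity of the hardest set of each size. We determine the complexity of every individual set $C$ that is closed under changing ones to zeros. Up to absolute constants, it is the largest eigenvalue of the subgraph of the hypercube induced on $C$. Up to a logarithmic factor, it is $\max_k kM_k^{1/(2k)}$, where $M_k$ counts the members of weight $k$. The spectral characterization extends to all closure operators and to products in all commutative monoids. For an arbitrary set $C$, we show that identification is no harder than for the family of sets shattered by $C$, and we characterize the complexity of the hardest projection of $C$ within a logarithmic factor.
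\end{abstract}

\maketitle

\section{Introduction}

An instance of the oracle identification problem~\cite{AIK04,SG04} is specified by a known nonempty set $C\subseteq\{0,1\}^n$. An algorithm queries the bits of a hidden $x\in C$ in superposition and has to output $x$ with probability at least $2/3$. We write $Q(C)$ for the number of queries this takes, and $Q(f)$ for the bounded error quantum query complexity of a function $f$.

The worst case over sets of a given size $M$ is understood. For $n<M\le 2^n$, Kothari~\cite{Kot14} proved
\begin{equation}\label{eq:kothari}
Q(C)=O\left(\sqrt{\frac{n\log M}{\log(n/\log M)+1}}\right),
\end{equation}
and showed that some set attains this bound. Taghavi~\cite{Tag21} derived~\eqref{eq:kothari} by putting weights on a classical decision tree, building on~\cite{LL16,BT20}. Cornelissen, Mande and Patro~\cite{CMP22} then found the best weights for any given tree. These results leave two questions. What is the complexity of a \emph{given} set $C$? And when is a weighted decision tree as good as the best quantum algorithm?

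Like every quantum query complexity, $Q(C)$ is described by the adversary semidefinite program~\cite{LMRSS11}, which has to be solved anew for each problem. The general combinatorial bounds use a splitting parameter $\gamma$ of $C$. They are $\Omega(\sqrt{1/\gamma}+\log M/\log n)$ and $O(\sqrt{(1/\gamma)/\log(1/\gamma)}\,\log M)$~\cite{SG04,Kot14}; see~\cite{AGM26} for a fractional refinement of the former. Even together with~\eqref{eq:kothari} they leave polynomial gaps. For the $N$-vertex graphs with no four-cycle, they place the complexity between roughly $N^{3/2}$ and $N^{7/4}$.

We answer both questions for all hereditary promises. Identify strings with subsets of $[n]$, and call $C$ \emph{hereditary} if every subset of a member is a member. Sparse strings, graphs with forbidden subgraphs, feasible solutions of packing problems, and independent sets of matroids or hypergraphs are examples. For any $C$, let $\lambda(C)$ be the largest adjacency eigenvalue of the graph on $C$ that joins strings at Hamming distance one. Implied constants are absolute unless stated otherwise.

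\begin{theorem}\label{thm:main}
For every hereditary $C\subseteq\{0,1\}^n$,
\begin{equation}
Q(C)=\Theta\big(\lambda(C)\big),
\end{equation}
and the upper bound is attained by a random weighted decision tree. If $C$ has $M_k$ members of Hamming weight $k$, then
\begin{equation}\label{eq:count}
\frac2e\,\max_{k\ge1}\,k\,M_k^{1/(2k)}\;\le\;\lambda(C)\;\le\;4\sum_{k\ge1}M_k^{1/(2k)}.
\end{equation}
\end{theorem}

The two sides of~\eqref{eq:count} differ by a factor $O(\log(n+1))$, so counting the members of each weight nearly determines the complexity. The lower bound $Q(C)=\Omega(\lambda(C))$ is the standard spectral sensitivity bound~\cite{BSS03,ABKRT21}. Our contribution is that this bound, which only compares inputs differing in one bit, is always attained.

We prove this for a much larger class of functions (Theorems~\ref{thm:function} and~\ref{thm:alphabet}). It contains every closure operator, such as linear span, connected components and transitive closure, and products in every commutative monoid. The closest work here is by Lee and Santha~\cite{LS26}. They bound the complexity of commutative products in terms of the input length and a breadth parameter, obtaining for instance $O(\sqrt{nr})$ queries for a minimum weight basis in a matroid of rank $r$. Our characterization is tight for each separate choice of the elements allowed at each position, and under each hereditary promise.

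Theorem~\ref{thm:main} needs its hypothesis: the strings of even weight have $\lambda(C)=0$. Nevertheless, eigenvalues also control arbitrary sets. Let $C_{|R}$ be the projection of $C$ to the coordinates in $R\subseteq[n]$. The set $R$ is \emph{shattered} if $C_{|R}=\{0,1\}^R$, and the shattered sets form a hereditary family $\sh(C)$.

\begin{theorem}\label{thm:all}
Let $C\subseteq\{0,1\}^n$ be any nonempty set.
\begin{enumerate}
\item[(a)] $Q(C)=O\big(\lambda(\sh(C))\big)$.
\item[(b)] Let $Q^*=\max_RQ(C_{|R})$ and $\lambda^*=\max_R\lambda(C_{|R})$. Then $Q^*=\Omega(\lambda^*)$ and $Q^*=O\big(\lambda^*\log(n+1)\big)$.
\end{enumerate}
\end{theorem}

In the language of learning theory, $Q^*$ is the cost of labeling the hardest pool of points by quantum queries to that pool. Neither upper bound can be improved in terms of its parameters. A hereditary $D$ has $\sh(D)=D$, so by Theorem~\ref{thm:main} part (a) is attained for every possible family of shattered sets. Ordered search has $\lambda^*<2$ and complexity $\Theta(\log n)$~\cite{HNS02}, so the logarithm in part (b) is needed.

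As examples, we show that identifying a graph with no four-cycle takes $\Theta(N^{5/3})$ queries, and we determine the complexity of finding a spanning forest of a hidden subgraph of any fixed graph.

\section{Decision trees to optimal quantum query algorithms}

We use two published facts about a function $f$ on $D\subseteq\Sigma^n$, where $\Sigma$ is a finite alphabet.
\begin{itemize}
\item \emph{Adversary lower bound}~\cite{BSS03,LMRSS11}. Let $\Gamma\neq0$ be a nonnegative symmetric matrix indexed by $D$, with $\Gamma_{xy}=0$ whenever $f(x)=f(y)$. Obtain $\Gamma_i$ by setting the entries with $x_i=y_i$ to zero. Then $Q(f)=\Omega(\|\Gamma\|/\max_i\|\Gamma_i\|)$.
\item \emph{Adversary upper bound}~\cite{LMRSS11}. Suppose that vectors $u_{x,i},u'_{x,i}$ satisfy $\sum_{i:x_i\ne y_i}\langle u_{x,i},u'_{y,i}\rangle=1-\delta_{f(x),f(y)}$ for all $x,y\in D$. If $\sum_i\|u_{x,i}\|^2\le K$ and $\sum_i\|u'_{x,i}\|^2\le K$ for all $x$, then $Q(f)=O(K)$.
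\end{itemize}

Each internal vertex $v$ of a decision tree queries an index, and the possible answers are partitioned among its outgoing edges. In a \emph{weighted tree}, one of these edges is black and represents a guess, the others are red, and $v$ has a weight $w(v)>0$. If $P_x$ is the set of internal vertices visited by $x$, put
\begin{equation}\label{eq:cost}
\cost(x)=\sum_{v\in P_x}w(v)+\sum_{\substack{v\in P_x\\ x\text{ leaves $v$ by a red edge}}}\frac1{w(v)}.
\end{equation}
The following lemma is a form of the conversion in~\cite{BT20,Tag21,CMP22}. We include a proof because we need expected costs.

\begin{lemma}\label{lem:tree}
Let $\cT$ be a random weighted tree that takes countably many values and always computes $f$. Then $Q(f)=O(\max_x\E\,\cost(x))$.
\end{lemma}

\begin{proof}
To the edges $e$ leaving a vertex of weight $w$, assign the vectors
\begin{align*}
a_e&=\sqrt w\ket0, & b_e&=\sqrt w\ket1 &&\text{if $e$ is black},\\
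a_e&=\tfrac1{\sqrt w}\ket1+\ket2+\ket e, & b_e&=\tfrac1{\sqrt w}\ket0+\ket2-\ket e &&\text{if $e$ is red}.
\end{align*}
Two edges leaving the same vertex satisfy $\langle a_e,b_{e'}\rangle=1-\delta_{e,e'}$. The squared norms are $w$ for a black edge and $2+1/w\le w+2/w$ for a red one. Let $e(v,x)$ be the edge by which $x$ leaves $v$, and set
\begin{equation*}
u_{x,i}=\sum_{T}\sqrt{\Pr[\cT=T]}\sum_{\substack{v\in P_x\\ v\text{ queries }i}}\ket{T,v}\otimes a_{e(v,x)}\otimes\big(\ket*+\ket{f(x)}\big).
\end{equation*}
Define $u'_{x,i}$ in the same way with $b_{e(v,x)}$ and $\ket*-\ket{f(x)}$. The last tensor factors have inner product $1-\delta_{f(x),f(y)}$. If $f(x)\ne f(y)$, then in each tree the two paths separate at exactly one vertex. That vertex queries an index where $x$ and $y$ differ, and it is the only one that contributes. So the constraints of the adversary upper bound hold, with $K=4\max_x\E\,\cost(x)$. There are finitely many vectors, so they lie in a finite-dimensional space.
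\end{proof}

We now define the functions for which this conversion is optimal. Write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$. Let $f$ be defined on a hereditary set $D\subseteq\{0,1\}^n$. Call a pair $(S,i)$ \emph{sensitive} if $i\notin S$, $S+i\in D$ and $f(S+i)\ne f(S)$. Let $A_f$ be the adjacency matrix of the graph on $D$ that joins $S$ to $S+i$ for each sensitive pair, and let $\lambda(f)=\|A_f\|$. We call $f$ \emph{hereditary} if
\begin{equation}\label{eq:her}
(T,i)\text{ is sensitive and }S\subseteq T\quad\Longrightarrow\quad(S,i)\text{ is sensitive}.
\end{equation}
In words, an element that has become redundant stays redundant. The identity function on a hereditary set has this property. So do closure operators, monotone submodular functions, and the maps $S\mapsto\prod_{i\in S}g_i$ for fixed elements $g_i$ of a commutative monoid.

\begin{theorem}\label{thm:function}
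Every hereditary function $f$ is computed by a random weighted tree whose expected cost is at most $5\lambda(f)$ on every input. Moreover, $Q(f)=\Theta(\lambda(f))$.
\end{theorem}

The idea is to read the weights off the eigenvector that proves the lower bound. When a set $S$ of ones has been found, a query to $i$ gets a weight proportional to the ratio of the entries at $S+i$ and $S$. The first sum in~\eqref{eq:cost} then involves the upper neighbors of $S$. If the queries come in random order, symmetry turns the second sum into a sum over lower neighbors, and the eigenvalue equation bounds both. The difficulty is that the tree must skip redundant elements, which destroys this symmetry. We restore it by querying in batches and taking the weights for each batch from the \emph{preceding batch alone}. Discarding elements that a random sample has made redundant is a classical technique~\cite{Cla95,KKT95}.

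\begin{proof}
For the lower bound take $\Gamma=A_f$. Each $\Gamma_i$ is the adjacency matrix of a matching, so $\|\Gamma_i\|\le1$.

For the upper bound write $\lambda=\lambda(f)$. Choosing a Perron vector on each connected component gives a strictly positive $\psi$ on $D$ with $A_f\psi\le\lambda\psi$ entrywise. For a sensitive pair put $w(S,i)=\psi(S+i)/\psi(S)$, and define
\begin{equation*}
\up(S)=\sum_{i:\,(S,i)\text{ sensitive}}w(S,i),\qquad
\down(S)=\sum_{i\in S:\,(S-i,i)\text{ sensitive}}\frac1{w(S-i,i)}.
\end{equation*}
Then for every $S\in D$,
\begin{equation}\label{eq:updown}
\up(S)+\down(S)=\frac{(A_f\psi)(S)}{\psi(S)}\le\lambda.
\end{equation}

\emph{The tree.} Give the indices independent levels $L_i$, with $\Pr[L_i=j]=2^{-j}$ for $j\ge1$. There is one round for each level, in decreasing order. Let $Y_j$ be the set of ones found in round $j$, so that $Y_j=\emptyset$ above the highest level. Let $K_j=\bigcup_{m>j}Y_m$ be the set of ones found before round $j$. In round $j$ we query, in a fixed order, all indices $i$ of level $j$ for which $(K_j,i)$ is sensitive. The answer $0$ is black, and the query has weight
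\begin{equation}
2^{j/2}\,w(Y_{j+1},i).
\end{equation}
This is defined by~\eqref{eq:her}, since $Y_{j+1}\subseteq K_j$. After round $1$ we output $f(K_0)$.

\emph{Correctness.} Fix the input $x\in D$. We have $K_0\subseteq x$. If $i\in x\setminus K_0$ has level $j$, then it was skipped, so $(K_j,i)$ is not sensitive. By~\eqref{eq:her}, $f(T+i)=f(T)$ whenever $K_0\subseteq T\subseteq x-i$. Adding the elements of $x\setminus K_0$ one at a time gives $f(x)=f(K_0)$.

\emph{The first sum in~\eqref{eq:cost}.} Fix $j$, and condition on which indices have each level greater than $j$. This determines $Y_{j+1}$. Each remaining index has level $j$ with probability $2^{-j}/(1-2^{-j})\le2^{1-j}$. Hence round $j$ contributes at most $2^{1-j/2}\,\E\,\up(Y_{j+1})$ in expectation.

\emph{The second sum in~\eqref{eq:cost}.} Fix $j$, an index $i\in x$, and the levels of all other indices. Compare the run with $L_i=j$ to the run with $L_i=j+1$. They have the same set $K_{j+1}$, so they treat each index other than $i$ identically in round $j+1$. Let $S$ be the value of $Y_{j+1}$ in the first run.

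Suppose the first run queries $i$, contributing $2^{-j/2}/w(S,i)$. By~\eqref{eq:her}, both $(K_{j+1},i)$ and $(S,i)$ are sensitive. Thus the second run also queries $i$ and has $Y_{j+1}=S+i$. In that run, $1/w(S,i)$ is the term of $\down(Y_{j+1})$ belonging to $i$. The first run is twice as likely as the second. Averaging over the other levels and summing over $i$, we see that round $j$ contributes at most $2^{1-j/2}\,\E\,\down(Y_{j+1})$ in expectation.

By~\eqref{eq:updown}, $\E\,\cost(x)\le\lambda\sum_{j\ge1}2^{1-j/2}\le5\lambda$. Lemma~\ref{lem:tree} completes the proof.
\end{proof}

The argument also works over a finite alphabet $\Sigma$ with a blank symbol $0$. Identify $x\in\Sigma^n$ with the set of pairs $(i,x_i)$ with $x_i\ne0$. Hereditary sets, sensitivity and hereditary functions are defined as before, with pairs $(i,a)$ as the elements. Let $N(S,i)$ be the collection of sets $S+(i,a)$ for which $(S,(i,a))$ is sensitive, and put
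\begin{equation}\label{eq:bigalphabet}
\lambda(f)=\max_\nu\;2\sum_{S,i}\sqrt{\nu(S)\,\nu(N(S,i))},
\end{equation}
where $\nu$ ranges over probability distributions on $D$. For $\Sigma=\{0,1\}$ this is the variational formula for $\|A_f\|$.

\begin{theorem}\label{thm:alphabet}
Every hereditary function over a finite alphabet satisfies $Q(f)=\Theta(\lambda(f))$. This includes the product $x_1\cdots x_n$ in any commutative monoid, where each $x_i$ ranges over its own finite set containing the identity.
\end{theorem}

\begin{proof}
If $\lambda(f)=0$ then $f$ is constant, so assume otherwise. Let $\nu$ attain~\eqref{eq:bigalphabet}. Let $\phi_{S,i}$ be the normalized restriction of $\sqrt\nu$ to $N(S,i)$, or zero if this restriction vanishes. Take $\Gamma=\sum_{S,i}(\ket S\bra{\phi_{S,i}}+\ket{\phi_{S,i}}\bra S)$. The test vector $\sqrt\nu$ gives $\|\Gamma\|\ge\lambda(f)$. The matrix $\Gamma_i$ consists of the terms with index $i$. These have disjoint supports, so $\|\Gamma_i\|\le1$. This proves the lower bound.

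For the upper bound, consider arbitrary positive weights $w(S,i)$ on the pairs with $N(S,i)\ne\emptyset$. Let $\up(S)=\sum_iw(S,i)$, and let $\down(T)$ be the sum of $1/w(S,i)$ over the pairs with $T\in N(S,i)$. Since $2\sqrt{ab}=\inf_{w>0}(aw+b/w)$,
\begin{equation*}
\lambda(f)=\max_\nu\inf_w\;\E_{S\sim\nu}\big[\up(S)+\down(S)\big].
\end{equation*}
The expression is linear in $\nu$ and convex in $w$. By the minimax theorem, some $w$ satisfies $\up(S)+\down(S)\le2\lambda(f)$ for all $S$.

Use the same rounds and query weights as before. In round $j$, query an index $i$ of level $j$ if $N(K_j,i)\ne\emptyset$. Each answer $a$ with $K_j+(i,a)\in N(K_j,i)$ has its own red edge and puts $(i,a)$ into $Y_j$. All other answers share the black edge. Correctness and the bound on the first sum are unchanged. For the second sum, if $(i,x_i)$ is recorded when $L_i=j$, then by~\eqref{eq:her} it is recorded when $L_i=j+1$, and the same comparison applies. The expected cost is at most $10\lambda(f)$.

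For products, take the identity as the blank symbol. If $S\subseteq T$ and $f(S)a=f(S)$, then $f(T)a=f(T)$ by commutativity, which gives~\eqref{eq:her}.
\end{proof}

\section{Proofs of the Main Results}

From here on the alphabet is binary. To finish Theorem~\ref{thm:main} we need to estimate eigenvalues. We begin with the lower estimate.

\begin{lemma}\label{lem:Z}
If $D$ is hereditary and $t\ge0$, then $\sum_{S\in D}t^{2|S|}\le e^{\lambda(D)t}$.
\end{lemma}

\begin{proof}
Call the sum $g(t)$. The vector $\psi(S)=t^{|S|}$ has squared norm $g(t)$. Every $S\in D$ has exactly $|S|$ lower neighbors in $D$, so the adjacency quadratic form at $\psi$ equals $2\sum_S|S|\,t^{2|S|-1}=g'(t)$. Hence $g'\le\lambda(D)g$, and $g(0)=1$.
\end{proof}

We prove the upper estimate for every hereditary function $f$. Call $S$ \emph{irredundant} if $(S-i,i)$ is sensitive for all $i\in S$. By~\eqref{eq:her}, the irredundant sets form a hereditary family $\cI$. With $U_1,\dots,U_n$ independent and uniform on $[0,1]$, define
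\begin{equation}
W(\cI)=\E\,\max_{S\in\cI}\sum_{i\in S}U_i^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:W}
Let $f$ be hereditary, with $M_k$ irredundant sets of size $k$. Then
\begin{equation}
\frac2e\max_{k\ge1}kM_k^{1/(2k)}\le\lambda(\cI)\le\lambda(f)\le2W(\cI)\le4\sum_{k\ge1}M_k^{1/(2k)}.
\end{equation}
\end{lemma}

\begin{proof}
If $f$ is constant, all terms vanish. Otherwise $\cI$ contains a singleton, so $\lambda(\cI)>0$. Lemma~\ref{lem:Z} with $t=2k/\lambda(\cI)$ gives $M_kt^{2k}\le e^{2k}$, which is the first inequality. The second holds because each hypercube edge inside $\cI$ is a sensitive pair.

For the last inequality, let $V_k$ be the maximum of $\min_{i\in S}U_i^{-1/2}$ over the sets $S\in\cI$ of size $k$, or zero if there are none. Since $\cI$ is hereditary, the $k$-th largest term of any sum in the definition of $W$ is at most $V_k$. The union bound gives $\Pr[V_k>t]\le\min\{1,M_kt^{-2k}\}$, and integrating gives $\E V_k\le2M_k^{1/(2k)}$.

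It remains to prove $\lambda\le2W(\cI)$, where $\lambda=\lambda(f)$. Let $\nu$ attain~\eqref{eq:bigalphabet}. Draw $S\sim\nu$, and split it into $S_1$ and $S_2$ by a fair coin for each element. Put
\begin{equation*}
Y=\{i\in S_2:(S_1,i)\text{ is sensitive}\},\qquad X=\{i\in S_2:(S-i,i)\text{ is sensitive}\}.
\end{equation*}
By~\eqref{eq:her}, $X\subseteq Y$ and $X\in\cI$. Let $F_i=(S_1,Y\cap[i-1])$, and define $p_i=\Pr[i\in Y\mid F_i]$ and $q_i=\Pr[i\in X\mid F_i]$.

First we bound the $p_i$ from above. Let $\alpha$ be the law of $S_1$. For a sensitive pair $(T,i)$, flipping the coin of $i$ shows that $\Pr[S_1=T,\,i\in Y]=\alpha(T+i)$. By Jensen's inequality and~\eqref{eq:bigalphabet},
\begin{equation}\label{eq:p}
\sum_i\E\sqrt{p_i}\le\sum_i\E\sqrt{\Pr[i\in Y\mid S_1]}=\sum_{(T,i)\text{ sensitive}}\sqrt{\alpha(T)\alpha(T+i)}\le\frac\lambda2.
\end{equation}

Next we bound the $q_i$ from below. Fix a sensitive pair $(T,i)$ and one of the $2^{|T|}$ splittings $T=T_1\sqcup T_2$. The event $\{S_1=T_1,\,S_2-i=T_2\}$ has probability at least $2^{-|T|}\nu(T)$. Its intersection with $\{i\in X\}$ has probability $2^{-|T|-1}\nu(T+i)$. Since $F_i$ is a function of $(S_1,S_2-i)$, Jensen's inequality gives
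\begin{equation}\label{eq:q}
\sum_i\E\sqrt{q_i}\ge\sum_i\E\sqrt{\Pr[i\in X\mid S_1,S_2-i]}\ge\sum_{(T,i)\text{ sensitive}}\sqrt{\frac{\nu(T)\nu(T+i)}2}=\frac{\lambda}{2\sqrt2}.
\end{equation}

Finally, given $S_1$ and $S_2$, use fresh randomness to choose $U_i$ uniformly from $[0,p_i]$ if $i\in Y$, and from $(p_i,1]$ otherwise. The variables $U_1,\dots,U_{i-1}$ depend only on $F_i$ and this randomness. Conditioned on them and on $F_i$, the event $i\in Y$ therefore has probability $p_i$, so $U_i$ is uniform on $[0,1]$. Thus the $U_i$ are independent and uniform. With the convention $0/0=0$, the Cauchy--Schwarz inequality,~\eqref{eq:p} and~\eqref{eq:q} give
\begin{equation*}
W(\cI)\ge\E\sum_{i\in X}U_i^{-1/2}=2\sum_i\E\frac{q_i}{\sqrt{p_i}}\ge\frac{2\big(\sum_i\E\sqrt{q_i}\big)^2}{\sum_i\E\sqrt{p_i}}\ge\frac\lambda2.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
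The identity function $f$ on $C$ is hereditary, with $\lambda(f)=\lambda(C)$ and $\cI=C$. Apply Theorem~\ref{thm:function} and Lemma~\ref{lem:W}.
\end{proof}

Theorem~\ref{thm:all} requires three more lemmas. The first is a weighted version of the one-inclusion graph predictor of Haussler, Littlestone and Warmuth~\cite{HLW94}.

\begin{lemma}\label{lem:order}
Let $C$ be arbitrary, and let $R_t$ be a uniformly random subset of $[n]$ of size $t$. Then
\begin{equation}\label{eq:order}
Q(C)=O\left(\sum_{t=1}^n\frac{\E\,\lambda(C_{|R_t})}t\right).
\end{equation}
\end{lemma}

\begin{proof}
For each $R$, let $A_R$ be the adjacency matrix of $C_{|R}$, and fix a positive vector $\psi_R$ with $A_R\psi_R\le\lambda(C_{|R})\psi_R$. Go through the indices in a uniformly random order. At step $t$, let $R$ consist of the first $t$ indices and let $i$ be the last of them. If the promise and the earlier bits determine $x_i$, skip it. Otherwise there are two adjacent candidates $y,y'$ for $x_{|R}$, say with $\psi_R(y)\ge\psi_R(y')$. Query $i$ with weight $w=\psi_R(y')/\psi_R(y)\le1$, and color the answer leading to $y$ black.

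If $z$ is the wrong candidate, this query costs at most $2\psi_R(z)/\psi_R(x_{|R})$ in either case. Given $R$, the index $i$ is uniform in $R$. So the conditional expected cost of step $t$ is at most
\begin{equation*}
\frac2t\cdot\frac{(A_R\psi_R)(x_{|R})}{\psi_R(x_{|R})}\le\frac{2\lambda(C_{|R})}t.
\end{equation*}
Now apply Lemma~\ref{lem:tree}.
\end{proof}

The second combines two known properties of down-shifting: its effect on shattered sets~\cite{Alo83,Fra83} and its effect on eigenvalues~\cite{BLL18}.

\begin{lemma}\label{lem:shift}
For every $C$ there is a hereditary $D\subseteq\sh(C)$ with $|D|\le|C|$ and $\lambda(C)\le\lambda(D)$.
\end{lemma}

\begin{proof}
Extend a nonnegative top eigenvector $\psi$ of $C$ by zero to the whole cube. A shift in direction $i$ sorts the two values on each pair $\{S,S+i\}$, putting the larger one on $S$. It preserves the norm. It does not decrease the adjacency quadratic form of the cube, because
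\begin{equation*}
ab+a'b'\le\max(a,a')\max(b,b')+\min(a,a')\min(b,b').
\end{equation*}

The new support shatters no new set $T$. If $i\notin T$, its projection to $T$ is unchanged. If $i\in T$, observe that whenever $S+i$ is in the new support, both $S$ and $S+i$ were in the old one.

Each shift that changes $\psi$ decreases $\sum_S|S|\psi(S)$, and the values have finitely many arrangements. So we reach a vector fixed by all shifts. Its support $D$ is hereditary, and $D=\sh(D)\subseteq\sh(C)$.
\end{proof}

The third shows that the eigenvalue of a hereditary set shrinks under random projection. This is what removes the logarithm from~\eqref{eq:order}.

\begin{lemma}\label{lem:decay}
Let $D$ be hereditary, and let $R$ contain each index independently with probability $\theta\in(0,1]$. Then $\E\,\lambda(D_{|R})\le5\,\theta^{1/4}\lambda(D)$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(D)$, and note that $D_{|R}=\{S\in D:S\subseteq R\}$. Take weights $w$ satisfying~\eqref{eq:updown} for the identity function on $D$, and put $\bar w=\min\{w,1\}$. Each $S\in D$ has $|S|\le\lambda$, since $D$ contains the cube of all subsets of $S$. Therefore $\sum_{i\in S}1/\bar w(S-i,i)\le\down(S)+|S|\le2\lambda$. Define
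\begin{equation*}
h(S)=\sum_{i\in R\setminus S:\;S+i\in D}\bar w(S,i),\qquad H=\max_{S\in D_{|R}}h(S).
\end{equation*}
For a real vector $\phi$ and $c>0$ we have
\begin{equation*}
2\phi(S)\phi(S+i)\le c\,\bar w(S,i)\,\phi(S)^2+\frac{\phi(S+i)^2}{c\,\bar w(S,i)}.
\end{equation*}
Summing over the edges of $D_{|R}$ gives $\lambda(D_{|R})\le cH+2\lambda/c$.

The variable $h(S)$ is independent of the event $S\subseteq R$. Since $e^u\le1+2u$ on $[0,1]$ and $\up(S)\le\lambda$, we have $\E e^{h(S)}\le e^{2\theta\lambda}$. By Lemma~\ref{lem:Z},
\begin{equation*}
e^{\E H}\le\E e^H\le\sum_{S\in D}\theta^{|S|}e^{2\theta\lambda}\le e^{3\sqrt\theta\lambda}.
\end{equation*}
Thus $\E H\le3\sqrt\theta\lambda$, and we take $c=\theta^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(a) Let $D=\sh(C)$. Since $\sh(C_{|R})=D_{|R}$, Lemma~\ref{lem:shift} gives $\lambda(C_{|R})\le\lambda(D_{|R})$. The latter quantity is nondecreasing in $R$. A random set of density $\theta=t/n$ has at least $t$ elements with probability at least $1/2$, because an integer mean of a binomial distribution is a median. On that event it contains a uniformly random $t$-subset of $[n]$. Hence Lemma~\ref{lem:decay} gives
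\begin{equation*}
\E\,\lambda(C_{|R_t})\le10\,(t/n)^{1/4}\lambda(D).
\end{equation*}
Substitute this into~\eqref{eq:order} and use $\sum_{t\le n}t^{-1}(t/n)^{1/4}\le4$.

(b) The adjacency matrix of $C_{|R}$ is an adversary matrix for identification in $C_{|R}$, and each $\Gamma_i$ is again a matching. So $Q^*=\Omega(\lambda^*)$. For the upper bound apply Lemma~\ref{lem:order} to $C_{|R}$, whose projections are all projections of $C$.
\end{proof}

These lemmas also contain the worst case bound~\eqref{eq:kothari}. Put $L=\log_2M$. A hereditary set of size at most $M$ has no member of size above $L$, so Lemmas~\ref{lem:shift} and~\ref{lem:W} give
\begin{equation*}
\lambda(C_{|R_t})\le4\sum_{1\le k\le L}\min\big\{\sqrt{et/k},\,2^{L/(2k)}\big\}.
\end{equation*}
For $t\ge L$, use the first term when $k\le2L/\log_2(2+t/L)$. For larger $k$ the second term is at most $(2+t/L)^{1/4}$. The total is $O(\sqrt{tL/\log(2+t/L)})$. For $t<L$ use $\lambda(C_{|R_t})\le t$. Summing in~\eqref{eq:order} yields~\eqref{eq:kothari}.

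\section{Examples}

Our first example connects query complexity to extremal problems in random graphs. For a hereditary $C$, let $\rho(p)$ be the expected size of a largest member of $C$ inside a random subset of $[n]$ of density $p$. Then
\begin{equation}\label{eq:rho}
\sup_{0<p\le1}\frac{\rho(p)}{\sqrt{ep}}\;\le\;\lambda(C)\;\le\;2\rho(1)+\int_0^1\frac{\rho(p)}{p^{3/2}}\,dp.
\end{equation}
On the left, Jensen's inequality and Lemma~\ref{lem:Z} give $e^{\rho(p)}\le\sum_{S\in C}(ep)^{|S|}\le e^{\lambda(C)\sqrt{ep}}$. On the right, writing $\sum_{i\in S}U_i^{-1/2}=\int_0^\infty|\{i\in S:U_i<t^{-2}\}|\,dt$ gives $W(C)\le\rho(1)+\int_1^\infty\rho(t^{-2})\,dt$, and Lemma~\ref{lem:W} applies.

\begin{corollary}
Fix $\ell\ge2$. Identifying an $N$-vertex graph with no cycle of length $2\ell$ takes $\Theta\big(N^{3/2+1/(4\ell-2)}\big)$ quantum queries to its adjacency matrix, with constants depending on $\ell$.
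\end{corollary}

\begin{proof}
Let $Z_p$ be the largest number of edges in a subgraph of $G(N,p)$ with no such cycle, so that $\rho(p)=\E Z_p$. Put
\begin{equation*}
p_0=N^{-1+1/(2\ell-1)},\quad m=p_0N^2,\quad p_1=p_0N^{1/(2\ell-1)^2},\quad p_2=N^{-(\ell-1)/(2\ell-1)}(\log N)^{2\ell}.
\end{equation*}
For large $N$ we have $p_1\le p_2$. The following estimates hold with high probability.
\begin{itemize}
\item For $2p_0\le p\le p_1$, $Z_p=\Theta\big(m(\log(p/p_0))^{1/(2\ell-1)}\big)$~\cite{KKS98}.
\item For all $p$, $Z_p=O\big(m(\log N)^2\max\{1,(p/p_2)^{1/\ell}\}\big)$~\cite[Theorem 1.8]{MS16}.
\end{itemize}
Deleting an edge lowers $Z_p$ by at most one, and only if the edge belongs to a fixed optimal subgraph. The Efron--Stein inequality therefore gives ${\rm Var}\,Z_p\le\E Z_p$, so both estimates also hold for $\rho(p)$.

Taking $p=2p_0$ in~\eqref{eq:rho} gives $\lambda(C)=\Omega(m/\sqrt{p_0})$. In the upper bound of~\eqref{eq:rho}, the range $p\le2p_0$ contributes $O(m/\sqrt{p_0})$, because $\rho(p)\le pN^2$. So does the range $2p_0\le p\le p_1$, by the first estimate. For $p\ge p_1$, the second estimate gives $\rho(p)/\sqrt p=O(m(\log N)^2/\sqrt{p_1})$. This range and the term $2\rho(1)$ thus contribute $O(m(\log N)^3/\sqrt{p_1})=o(m/\sqrt{p_0})$. Since $m/\sqrt{p_0}=N^{3/2+1/(4\ell-2)}$, Theorem~\ref{thm:main} gives the result.
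\end{proof}

Our second example has no promise. Fix a matroid on $[n]$ without loops, with known distinct weights on its elements. Choose a nonempty set maximizing the ratio of size to rank, contract it, and repeat. Each chosen set is closed, so no loops arise. This standard procedure divides $[n]$ into blocks. Let block $j$ have size $n_j$, and rank $r_j$ after the earlier blocks are contracted. The densities $d_j=n_j/r_j$ are nonincreasing, since $(n_j+n_{j+1})/(r_j+r_{j+1})\le d_j$.

\begin{corollary}
Computing the rank of a hidden $x\subseteq[n]$, or its minimum weight basis, takes $\Theta\big(\sum_j\sqrt{n_jr_j}\big)$ quantum queries. In particular, let $G$ be any fixed graph without loops. Counting the components of a hidden spanning subgraph of $G$, or finding its minimum spanning forest, takes
\begin{equation}
\Theta\Big(\sum_{e\in E(G)}\kappa_e^{-1/2}\Big)
\end{equation}
edge queries. Here the strength $\kappa_e$~\cite{BK15} is the largest edge connectivity of a subgraph of $G$ containing $e$.
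\end{corollary}

For the complete graph this is the bound $\Theta(N^{3/2})$ of~\cite{DHHM06}.

\begin{proof}
For the rank, $(S,i)$ is sensitive when $S$ does not span $i$. For the minimum weight basis, it is sensitive when the elements of $S$ lighter than $i$ do not span $i$. So both functions are hereditary, and for both $\cI$ is the family of independent sets. By Theorem~\ref{thm:function} and Lemma~\ref{lem:W}, it suffices to bound $\lambda(\cI)$ below and $W(\cI)$ above.

Let $\cI_j$ consist of the subsets of block $j$ that are independent after contracting the earlier blocks. Then $\cI$ contains the product of the $\cI_j$, so $\lambda(\cI)\ge\sum_j\lambda(\cI_j)$. A member of $\cI_j$ of size $s=\lfloor r_j/2\rfloor$ spans at most $sd_j\le n_j/2$ elements of its block, so it has at least $n_j/2$ upper neighbors. A member of size $s+1$ has at least $r_j/2$ lower neighbors. A bipartite graph with these minimum degrees has an eigenvalue of at least $\sqrt{n_jr_j}/2$. Hence $\lambda(\cI)\ge\frac12\sum_j\sqrt{n_jr_j}$.

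Let $z_i$ be the probability that $i$ belongs to the maximizing set in the definition of $W(\cI)$. An index $i$ in block $j$ contributes at most $\int_0^{z_i}u^{-1/2}du=2\sqrt{z_i}\le z_i\sqrt{d_j}+1/\sqrt{d_j}$. The $z_i$ in the first $j$ blocks sum to at most $r_1+\dots+r_j$. As the densities are nonincreasing, summation by parts gives
\begin{equation*}
W(\cI)\le\sum_j\Big(r_j\sqrt{d_j}+n_j/\sqrt{d_j}\Big)=2\sum_j\sqrt{n_jr_j}.
\end{equation*}

For graphs it remains to show that $d_j\le\kappa_e\le2d_j$ for $e$ in block $j$. Deleting fewer than $d_j$ edges leaves more than $(r_b-1)d_b$ edges in each block $b\le j$, and these still have rank $r_b$ in the contraction. Such a deletion thus preserves the components of the union of the first $j$ blocks, which shows $\kappa_e\ge d_j$. Conversely, take a $\kappa_e$-edge-connected subgraph containing $e$ and contract the first $j-1$ blocks. Its image has $v\ge2$ vertices, rank $v-1$, and at least $\kappa_ev/2$ edges that are not loops. So $d_j\ge\kappa_e/2$.
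\end{proof}

In summary, weighted decision trees give an optimal quantum algorithm for every hereditary problem, and the optimum depends only on which single-bit changes affect the answer. For example, under any hereditary promise, computing the parity of $x$ is as hard as identifying $x$, up to a constant factor. All of our bounds concern queries. The weights come from an eigenvector of a graph that may be exponentially large, and we leave open for which families the algorithms can also be made time efficient.

\end{document}
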